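\documentclass[a4paper,11pt,fleqn]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{On the limits of the preconditioned AOR method\\ for Stieltjes matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be a nonsingular M-matrix with unit diagonal, and let $P=I+Q$, where $Q\ge0$ has zero diagonal and $PA$ is a Z-matrix. For $0\le\gamma\le1$ and $0<\omega\le1$, it is known that replacing $A$ by $PA$ does not decrease the gap $1-\rho$ of the AOR method. Under these assumptions we ask how much the gap can increase. If $A$ is symmetric, it grows by a factor of at most $(2-\mu)\sum_i(P\varphi)_i^2/(PA)_{i,i}$, where $\mu$ and $\varphi$ are the Perron root and a unit Perron vector of $I-A$. This bound is asymptotically attained at arbitrarily large values, and it fails without symmetry. For the $d$-dimensional Poisson matrix we find, up to constants depending only on $d$, the largest gap attainable with $m$ nonzeros per row of $P$. On fine meshes the best gain for the Gauss-Seidel method has order $m^{2/d}$ in the lexicographic ordering. If the ordering is free, it has order $m^3$, $m^2/\log m$ and $m^{4/d}$ for $d=1$, $d=2$ and $d\ge3$, respectively.
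\end{abstract}

\section{Introduction}

Let a linear system
\[
Ax=b,\qquad A=(a_{i,j})\in\mathbb R^{n\times n},
\]
be given, and write $A=D-L-U$ with $D$ diagonal, $L$ strictly lower triangular and $U$ strictly upper triangular. The AOR method of Hadjidimos \cite{Ha78} has the iteration matrix
\[
\mathscr L_{\gamma,\omega}=(D-\gamma L)^{-1}[(1-\omega)D+(\omega-\gamma)L+\omega U].
\]
The choices $(\gamma,\omega)=(0,1)$ and $(1,1)$ give the Jacobi and Gauss-Seidel methods. Throughout, $A$ is a nonsingular M-matrix with $D=I$, and
\begin{equation}\label{range}
0\le\gamma\le1,\qquad 0<\omega\le1.
\end{equation}

A common way to accelerate the method is to apply it to $PAx=Pb$, where $P=I+Q$ and $Q\ge0$ has zero diagonal. We write
\[
\tilde A=PA=(\tilde a_{i,j})=\tilde D-\tilde L-\tilde U,
\]
denote the new iteration matrix by $\tilde{\mathscr L}_{\gamma,\omega}$, and define the two gaps
\[
\delta=1-\rho(\mathscr L_{\gamma,\omega}),\qquad
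\tilde\delta=1-\rho(\tilde{\mathscr L}_{\gamma,\omega}).
\]
When both are small, the \emph{gain} $\tilde\delta/\delta$ is essentially the factor by which preconditioning reduces the asymptotic number of iterations.

Preconditioners of this form go back to Milaszewicz \cite{Mi87} and Gunawardena, Jain and Snyder \cite{GJS91}. They were developed in \cite{HNT03,KKNU97,SHB11,WS09} and in many other papers. Song \cite{So20} treats 34 classes of matrices $Q$ in one framework. His general result \cite[Theorem 3.2]{So20}, which builds on \cite{WS09}, is that under (\ref{range})
\begin{equation}\label{song}
\tilde\delta\ge\delta>0\quad\text{whenever $PA$ is a Z-matrix}.
\end{equation}
He also gives many conditions for strict inequality. These results do not estimate the gain. An upper estimate has to depend on $P$, since repeated preconditioning can make the iteration matrix vanish \cite{ACY13}.

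The closest quantitative result known to us concerns $P=I$. If $A$ is symmetric and $\mu=\rho(L+U)$, the bounds of Kahan \cite{Ka58} and Varga \cite{Va59} state that
\begin{equation}\label{KV}
\mu^2\le\rho(\mathscr L_{1,1})\le\frac{\mu}{2-\mu}
\end{equation}
in every ordering of the unknowns. They do not apply to $PA$, which in general is not symmetric and cannot be made symmetric by diagonal scaling.

Here we prove a reverse of (\ref{song}) for symmetric $A$. It covers every $P$ allowed in (\ref{song}) and the whole range (\ref{range}). It shows that the gain is at most quadratic in the size of $\tilde D^{-1/2}P$, and its constant is best possible. For the Poisson model problem we then determine the order of the largest gap obtainable with $m$ nonzeros per row of such a $P$. In contrast with (\ref{KV}), the answer for the Gauss-Seidel method depends strongly on the ordering. For two nonzeros per row we find the exact limiting gain of that method in every dimension, and the preconditioner of \cite{GJS91} turns out to attain it.

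Section \ref{se2} collects the notation and lemmas. Section \ref{se3} states the three main theorems and proves them, treating general, sparse and local inverse preconditioners in turn. Section \ref{se4} describes what remains open.

\section{Notation and lemmas}\label{se2}

Inequalities between vectors or matrices, and minima of vectors, are taken entrywise. We write $z\gg0$ if all entries of $z$ are positive, $\one$ for the vector of ones, and $|z|$ for the Euclidean norm. A Z-matrix has nonpositive off-diagonal entries. It is a nonsingular M-matrix if it has a nonnegative inverse or, equivalently, if it maps some $z\gg0$ to a positive vector. A symmetric nonsingular M-matrix is a Stieltjes matrix. We use the standard facts on these matrices and on nonnegative matrices from \cite{BP94}.

Put $B=L+U=(b_{i,j})$ and $\mu=\rho(B)<1$. Fix $\varphi\ge0$ with $B\varphi=\mu\varphi$ and $|\varphi|=1$.

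\begin{definition}\upshape
The matrix $P=I+Q=(p_{i,j})$ is \emph{admissible} if $Q\ge0$ has zero diagonal and $PA$ is a Z-matrix. It is \emph{$m$-sparse} if each of its rows has at most $m$ nonzero entries, the diagonal entry included.
\end{definition}

A positive diagonal similarity applied to both $A$ and $P$ preserves admissibility and both gaps. Hence our results also apply to a Stieltjes matrix whose diagonal has been normalized by row scaling.

\begin{lemma}\label{basic}
Let $P$ be admissible. Then $\tilde A$ is a nonsingular M-matrix and $\tilde\delta=\omega(1-\tilde\rho)$, where $\tilde\rho=\rho(\tilde{\mathscr L}_{\gamma,1})<1$. For $0<\lambda<1$ put
\begin{equation}\label{theta}
\theta=1-\gamma+\gamma\lambda,\qquad H=\lambda\tilde D-\theta\tilde L-\tilde U.
\end{equation}
\begin{itemize}
\item[(i)] If $\tilde\rho<\lambda$, then $H^Tv\ge0$ for some $v\gg0$.
\item[(ii)] If $Hz\ge0$ for some $z\gg0$, then $\tilde\rho\le\lambda$.
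\item[(iii)] If $\eta>0$ and $\tilde Az\le\eta[(1-\gamma)\tilde D+\gamma\tilde U]z$ for some nonzero $z\ge0$, then $\tilde\delta\le\omega\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $A^{-1}\one\gg0$ and $\tilde AA^{-1}\one=P\one\gg0$, so $\tilde A$ is a nonsingular M-matrix. The matrix $\tilde{\mathscr L}_{\gamma,1}\ge0$ comes from a regular splitting, so $\tilde\rho<1$. The formula for $\tilde\delta$ follows from $\tilde{\mathscr L}_{\gamma,\omega}=(1-\omega)I+\omega\tilde{\mathscr L}_{\gamma,1}$. Moreover,
\[
H=(\tilde D-\gamma\tilde L)(\lambda I-\tilde{\mathscr L}_{\gamma,1}),\qquad
(\tilde D-\gamma\tilde L)^{-1}\ge0.
\]
In (i) this gives $H^{-1}\ge0$, and we take $v=H^{-T}\one$. In (ii) it gives $\tilde{\mathscr L}_{\gamma,1}z\le\lambda z$. In (iii) we may assume $\eta<1$ and take $\lambda=1-\eta$. Then
$H=\theta\tilde A-\eta[(1-\gamma)\tilde D+\gamma\tilde U]$ with $0<\theta\le1$. Hence $Hz\le0$, so that $\tilde{\mathscr L}_{\gamma,1}z\ge\lambda z$ and $\tilde\rho\ge\lambda$.
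\end{proof}

The next lemma is the upper bound in (\ref{KV}), written for the AOR method.

\begin{lemma}\label{plain}
If $A$ is a Stieltjes matrix, then $\delta\ge2\omega(1-\mu)/(2-\gamma\mu)$.
\end{lemma}

\begin{proof}
Let $y\ge0$ be a unit eigenvector of $\mathscr L_{\gamma,1}$ for its spectral radius. Then $Ay=(\delta/\omega)(I-\gamma L)y$. Put $s=y^TBy=2y^TLy\in[0,\mu]$. Multiplication by $y^T$ gives $\delta/\omega=2(1-s)/(2-\gamma s)$, which decreases with $s$.
\end{proof}

\begin{lemma}\label{geom}
Let $0<\theta<1$, let $0\le y\le v$ be numbers, and put $z_s=\min\{y,\theta^sv\}$. Then $\sum_{s\ge0}(z_s-z_{s+1})^2\ge(1-\theta)y^2/2$.
\end{lemma}

\begin{proof}
Assume $y>0$, and let $a$ be the first $z_s$ smaller than $y$. The sum equals $(y-a)^2+\frac{1-\theta}{1+\theta}a^2$. The minimum of this expression over real $a$ is $(1-\theta)y^2/2$.
\end{proof}

We now introduce the model problem. Let $\Omega=\{1,\ldots,N\}^d$, $n=N^d$ and $h=1/(N+1)$. The \emph{Poisson matrix} is $A=I-B$, where $b_{i,j}=1/(2d)$ if $i,j\in\Omega$ are neighbours and $b_{i,j}=0$ otherwise. It is a Stieltjes matrix in every ordering of $\Omega$, and
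\begin{equation}\label{sine}
\mu=\cos\pi h,\qquad \varphi_j=(2h)^{d/2}\prod_{k=1}^d\sin(\pi hj_k).
\end{equation}
In the lexicographic ordering the first coordinate varies fastest and the last one slowest. Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$. Define
\[
\kappa_d(m)=\begin{cases}m,&d=1,\\ m/\log(2m),&d=2,\\ m^{2/d},&d\ge3,\end{cases}
\qquad
\psi(\ell)=\begin{cases}\ell^2,&d=1,\\ \ell^2\log\ell,&d=2,\\ \ell^d,&d\ge3.\end{cases}
\]

Let $X_t$ be the simple random walk on $\Z^d$, and let $\Prob_i$ and $\E_i$ refer to $X_0=i$. Its transition operator $\mathcal B$ averages a function over the $2d$ neighbours of a point. We write $\tau_S$ for the exit time from $S$, $T_\Lambda$ for the hitting time of $\Lambda$, and $\tau^+$ for the time of first return to $X_0$. Stopping times may use independent coin tosses, and $\wedge$ denotes the minimum. Since $|X_t-i|^2-t$ is a martingale, every stopping time $T$ satisfies
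\begin{equation}\label{disp}
\Prob_i(|X_t-i|\ge r\text{ for some }t\le T)\le\E_iT/r^2,\qquad r>0.
\end{equation}

The following facts are classical. For (i) and (ii) see \cite{LL10}. Part (iii) is the estimate for hitting times on the discrete torus \cite[Chapter 10]{LPW09}.

\begin{lemma}\label{walk}
\begin{itemize}
\item[(i)] $\Prob_i(X_t=j)\le Ct^{-d/2}$ for all $i,j$ and $t\ge1$.
\item[(ii)] If $d=2$, then $\Prob_0(\tau^+>t)\le C/\log(2+t)$ for $t\ge0$.
\item[(iii)] There are $c_0,C_0>0$, depending only on $d$, with the following property. If $\ell\ge2$ and $\Lambda$ is a coset of $\ell\Z^d$, then $\E_iT_\Lambda\le C_0\psi(\ell)$ for all $i$, and $\E_iT_\Lambda\ge c_0\psi(\ell)$ whenever ${\rm dist}(i,\Lambda)\ge\ell/4$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{exit}
There is a number $t_m=Cm^{2/d}\ge1$ such that $\E_i\tau_S\le t_m$ for all $i$ and all sets $S$ of at most $m$ points. The quantity
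\[
\Gamma_d(m)=\max\{\E_0\tau_S\cdot\E_0(\tau_S\wedge\tau^+):\ 0\in S,\ \#S\le m\}
\]
satisfies $\Gamma_d(m)\le Cm^{2/d}\kappa_d(m)$. Furthermore,
\begin{equation}\label{values}
\Gamma_d(2)=\frac{2d+1}{2d-1},\qquad
\Gamma_1(m)=\frac{m(m+1)(m+2)}8\quad\text{for even }m.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{walk}(i) there is an integer $t\asymp m^{2/d}$ such that $\Prob_i(\tau_S>t)\le Cmt^{-d/2}\le1/2$ for all $i$. The Markov property gives $\E_i\tau_S\le2t$. Thus $\Gamma_d(m)\le t_m^2$, which is the required bound for $d\ge3$. For $d=2$, Lemma \ref{walk}(ii) gives
\[
\E_0(\tau_S\wedge\tau^+)\le\sum_{t<m}\Prob_0(\tau^+>t)+\Prob_0(\tau^+>m)\,t_m\le\frac{Cm}{\log(2m)}.
\]
Only the component of $0$ in $S$ matters. For $d=1$ it has the form $\{j:-a<j<a'\}$ with $a+a'\le m+1$. The gambler's ruin formula gives $\E_0\tau_S=aa'$ and $\E_0(\tau_S\wedge\tau^+)=(a+a')/2$. This proves both assertions about $\Gamma_1$. Finally, for $S=\{0,e_1\}$ the two expectations are $2d/(2d-1)$ and $1+1/(2d)$.
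\end{proof}

\begin{lemma}\label{up}
Let $i\in S$ and $\#S\le m$, and let $T\le\tau_S$ be a stopping time. If $Y_t$ is the last coordinate of $X_t-i$, then $\E_iT\le Ct_m\Prob_i(Y_T>0)$.
\end{lemma}

\begin{proof}
Put $R=\lceil2\sqrt{t_m}\rceil$ and $T'=T\wedge\min\{t:|Y_t|=R\}$. Both $Y_t$ and $Y_t^2-t/d$ are martingales, so
\[
\E_iT'=d\,\E_iY_{T'}^2\le dR\,\E_i|Y_{T'}|=2dR\,\E_i\max\{Y_{T'},0\}\le2dR^2\Prob_i(Y_{T'}>0).
\]
Also $\Prob_i(T'<T)\le\E_iT'/R^2$, and hence
\[
\E_iT\le\E_iT'+t_m\Prob_i(T'<T)\le\tfrac54\E_iT'.
\]
If $Y_{T'}>0$, then $T=T'$ or $Y_{T'}=R$. Given the past at time $T'$, the mean of $(Y_T-Y_{T'})^2$ is at most $t_m\le R^2/4$. Chebyshev's inequality therefore gives $\Prob_i(Y_T>0)\ge\frac34\Prob_i(Y_{T'}>0)$. The three estimates together prove the lemma.
\end{proof}

\section{Reverse comparison results for the preconditioned AOR method}\label{se3}

The main results are the following three theorems. For an admissible $P$ define
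\[
K(P)=|\tilde D^{-1/2}P\varphi|^2=\sum_{i=1}^n\frac{(P\varphi)_i^2}{\tilde a_{i,i}}.
\]

\begin{main}[Reverse comparison theorem]\label{A}
Let $A$ be a Stieltjes matrix with unit diagonal, let $P$ be admissible, and let (\ref{range}) hold. Then
\[
\tilde\delta\le\frac{2\omega(1-\mu)}{2-\gamma}\,K(P)\le(2-\mu)K(P)\,\delta.
\]
\end{main}

\begin{main}[Largest gap for sparse preconditioners]\label{B}
Let $A$ be the Poisson matrix. Let $\Delta_{\rm lex}$ be the supremum of $\tilde\delta$ over all admissible $m$-sparse $P$ in the lexicographic ordering, and let $\Delta_{\rm opt}$ be the supremum over these $P$ and all orderings. For all $N,m\ge1$ and all parameters in (\ref{range}),
\[
\Delta_{\rm lex}\asymp\omega\min\{1,h^2m^{2/d}\},\qquad
\Delta_{\rm opt}\asymp\omega\min\Big\{1,\frac{h^2m^{2/d}}{1-\gamma+1/\kappa_d(m)}\Big\}.
\]
\end{main}

\begin{main}[Exact gains]\label{C}
Let $A$ be the Poisson matrix, $\gamma=1$ and $0<\omega\le1$. Fix $d$ and $m$ as in one of the following cases:
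\begin{itemize}
\item[(i)] $m=2$, and $\Gamma=(2d+1)/(2d-1)$.
\item[(ii)] $d=1$, $m$ is even, and $\Gamma=m(m+1)(m+2)/8$.
\end{itemize}
As $N\to\infty$, the supremum of $\tilde\delta/\delta$ over all orderings and all admissible $m$-sparse $P$ tends to $\Gamma$. There are orderings and such preconditioners for which both $\tilde\delta/\delta$ and $K(P)$ tend to $\Gamma$. In case (i) one can use the lexicographic ordering and take for $Q$ the first superdiagonal of $B$.
\end{main}

Since $\mu\to1$ in Theorem \ref{C}, both inequalities of Theorem \ref{A} are asymptotically equalities there, at arbitrarily large values of $K(P)$.

\subsection{General preconditioners}

We prove a more general form of Theorem \ref{A}. The proof combines two classical devices: the decrease of energy under relaxation, and the fact that the minimum of two supersolutions is a supersolution. The first uses the symmetry of $A$ only. The second lets us run the decrease from a chosen starting vector at a speed given by the spectral radius.

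\begin{theorem}\label{energy}
Let $A$ be a Stieltjes matrix and let $P$ be admissible. For every nonzero $u\ge0$,
\[
\tilde\delta\le\frac{2\omega}{2-\gamma}\cdot\frac{|\tilde D^{-1/2}Pu|^2}{u^TA^{-1}u}.
\]
\end{theorem}

\begin{proof}
By continuity we may assume $\gamma>0$. Fix $\lambda\in(\tilde\rho,1)$ and define $\theta$ by (\ref{theta}). Then $\lambda\le\theta<1$, and $\sigma=1-\lambda/\theta$ lies in $[0,1)$. Put
\[
y=\tilde A^{-T}u\ge0,\qquad \mathcal E(z)=z^TPAP^Tz.
\]
Since $\tilde A^T=AP^T$, we have $P^Ty=A^{-1}u$, and so
\begin{equation}\label{Ey}
\mathcal E(y)=y^TPu=u^TA^{-1}u>0.
\end{equation}
By Lemma \ref{basic}(i) there is $v\gg0$ such that, for every $j$,
\begin{equation}\label{v}
(1-\sigma)\tilde a_{j,j}v_j\ge\sum_{i>j}|\tilde a_{i,j}|v_i+\theta^{-1}\sum_{i<j}|\tilde a_{i,j}|v_i.
\end{equation}
We scale $v$ so that $v\ge y$.

Starting from $v$, multiply one entry at a time by $\theta$, in the cyclic order $n,n-1,\ldots,1,n,n-1,\ldots$. Let $V$ be any vector of the resulting sequence. If $V_j=\theta^sv_j$, then $V_i\le\theta^sv_i$ for $i>j$ and $V_i\le\theta^{s-1}v_i$ for $i<j$. Hence (\ref{v}) gives $\tilde A^TV\ge\sigma\tilde DV$.

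The corresponding vectors $z=\min\{y,V\}$ decrease from $y$ to $0$. Because $\tilde A^T$ is a Z-matrix,
\begin{equation}\label{super}
(\tilde A^Tz)_j\ge
\begin{cases}
(\tilde A^Ty)_j=u_j&\text{if }z_j=y_j,\\
(\tilde A^TV)_j\ge\sigma\tilde a_{j,j}z_j&\text{if }z_j=V_j.
\end{cases}
\end{equation}
In particular $\tilde A^Tz\ge0$ at every step.

Let $z$ and $z'=z-te_j$ be consecutive vectors with $t>0$. Then $z'_j<y_j$, so the second case of (\ref{super}) applies to $z'$. Using the symmetry of $PAP^T$ and then $P\ge I$, we obtain
\begin{align*}
\mathcal E(z)-\mathcal E(z')&=t\,e_j^TP\tilde A^T(z+z')\ \ge\ t\,\big(\tilde A^T(z+z')\big)_j\\
&=\tilde a_{j,j}t^2+2t(\tilde A^Tz')_j\ \ge\ \tilde a_{j,j}(t^2+2\sigma tz'_j)\\
&=\tilde a_{j,j}\big[(1-\sigma)t^2+\sigma\big(z_j^2-(z'_j)^2\big)\big].
\end{align*}
We sum over all steps and apply Lemma \ref{geom} to each entry. The result is $\mathcal E(y)\ge\xi\,y^T\tilde Dy$, where
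\[
\xi=(1-\sigma)\frac{1-\theta}2+\sigma=(1-\lambda)\Big(1-\frac{\gamma\lambda}{2\theta}\Big)\ge(1-\lambda)\frac{2-\gamma}2.
\]
By (\ref{Ey}) and the Cauchy-Schwarz inequality,
\[
\mathcal E(y)^2\le(y^T\tilde Dy)\,|\tilde D^{-1/2}Pu|^2\le\xi^{-1}\mathcal E(y)\,|\tilde D^{-1/2}Pu|^2.
\]
Thus $\xi\le|\tilde D^{-1/2}Pu|^2/(u^TA^{-1}u)$. Letting $\lambda\downarrow\tilde\rho$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
The first inequality is Theorem \ref{energy} with $u=\varphi$. The second follows from Lemma \ref{plain}, because $(2-\gamma\mu)/(2-\gamma)\le2-\mu$.
\end{proof}

For $P=I$ and $\gamma=\omega=1$, Theorem \ref{A} gives the lower bound in (\ref{KV}) up to the term $(1-\mu)^2$. For $n=2$ and $Q=U$ one finds $\tilde\delta=\omega$ and $K(P)=1/(1-\mu)$, so the first inequality is then an equality for $\gamma=0$.

Many of the results in \cite{So20} concern the case $0\le Q\le L+U$, in which $P$ is always admissible; see \cite[Corollary 3.6]{So20}. For this case we obtain a bound that does not involve $\varphi$ or $n$.

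\begin{corollary}\label{four}
Let $A$ be a Stieltjes matrix and $0\le Q\le L+U$. Then $\tilde\delta\le4\delta/\min_i\tilde a_{i,i}$.
\end{corollary}

\begin{proof}
We have $P\varphi\le(1+\mu)\varphi$, and $(2-\mu)(1+\mu)^2\le4$ for $0\le\mu\le1$.
\end{proof}

For the two-dimensional Poisson matrix, $\tilde a_{i,i}\ge1-(B^2)_{i,i}\ge3/4$. No such preconditioner can therefore gain more than $16/3$, on any mesh and in any ordering.

Symmetry cannot be dropped from Theorem \ref{A} or Corollary \ref{four}, even for normal matrices and even if the constants are enlarged. Let $n=2k\ge6$, and let the nonzero entries of $B$ be
\[
b_{2j-1,2j}=\mu\ \ (1\le j\le k),\qquad b_{2j,2j-3}=\mu\ \ (2\le j\le k),\qquad b_{2,n-1}=\mu.
\]
Then $B/\mu$ is a cyclic permutation matrix with $k+1$ entries above the diagonal. Let $Q$ be the first superdiagonal of $B$. Then $\tilde D=I$ and $K(P)\le5/2$. The graph of $\tilde L+\tilde U$ has a single cycle, $n-1\to n-3\to\cdots\to1\to n-1$, and each of its arcs has weight $\mu^2$. Hence
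\[
\det(I-L-U/\lambda)=1-\mu^n\lambda^{-k-1},\qquad
\det(I-\tilde L-\tilde U/\lambda)=1-\mu^n\lambda^{-1}.
\]
The Gauss-Seidel gain is $(1-\mu^n)/(1-\mu^{n/(k+1)})$, which tends to $n/2+1$ as $\mu\to1$.

\subsection{Sparse preconditioners}

From now on $A$ is the Poisson matrix. In this subsection $P$ is admissible and $m$-sparse, and $S_i$ is the support of its row $i$. We prove the upper bounds in Theorems \ref{B} and \ref{C}.

Each row of $P$ describes a rule for stopping the walk. The construction of a stopping rule from its visit frequencies is the local rule of Lov\'asz and Winkler \cite{LW95}.

\begin{lemma}\label{rule}
For each $i\in\Omega$ there is a stopping time $T\le\tau_{S_i}$ with $X_T\ne i$ such that
\begin{equation}\label{law}
\Prob_i(X_T=j)=-\tilde a_{i,j}/\tilde a_{i,i},\qquad j\in\Omega\setminus\{i\}.
\end{equation}
Moreover, $S_i$ is connected and $(P\one)_i^2/\tilde a_{i,i}\le\Gamma_d(m)$.
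\end{lemma}

\begin{proof}
Put $g(j)=p_{i,j}/\tilde a_{i,i}$ on $\Omega$ and $g=0$ elsewhere. Let $f=1_{\{i\}}+\mathcal Bg$. Then $f-g$ vanishes at $i$, equals $-\tilde a_{i,j}/\tilde a_{i,i}\ge0$ at the other points $j\in\Omega$, and is nonnegative outside $\Omega$.

On each visit to $j$, let the walk continue with probability $\alpha(j)=g(j)/f(j)$, where $\alpha(j)=0$ if $g(j)=0$. Let $T$ be the time at which it stops. The expected number $g'(j)$ of times $t<T$ with $X_t=j$ vanishes outside $S_i$ and solves $g'=\alpha(1_{\{i\}}+\mathcal Bg')$. The function $g$ solves the same equation, and the solution is unique because $0\le\alpha\le1$ and $\rho(B)<1$. Hence $g'=g$. It follows that $S_i$ is connected and that $X_T$ has the law $f-g$.

Since $\alpha(i)=1$, each visit to $i$ starts the rule afresh. Splitting $[0,T)$ at these visits gives $\E_iT=g(i)\,\E_i(T\wedge\tau^+)$. Now $\E_iT=(P\one)_i/\tilde a_{i,i}$ and $g(i)=1/\tilde a_{i,i}$, so
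\[
(P\one)_i^2/\tilde a_{i,i}=\E_iT\cdot\E_i(T\wedge\tau^+)\le\Gamma_d(m).\qedhere
\]
\end{proof}

\begin{theorem}\label{quad}
In every ordering,
\[
\tilde\delta\le2^d\pi^2\omega h^2\Gamma_d(m),\qquad
K(P)\le(1+2^{d/2}\pi mh)^2\,\Gamma_d(m).
\]
\end{theorem}

\begin{proof}
By (\ref{sine}), $\one^T\varphi\ge1/\max_j\varphi_j\ge(2h)^{-d/2}$. Therefore
\[
\one^TA^{-1}\one\ge\frac{(\one^T\varphi)^2}{1-\mu}\ge\frac{2n}{2^d\pi^2h^2}.
\]
The first bound follows from Theorem \ref{energy} with $u=\one$ and Lemma \ref{rule}. Since $S_i$ is connected, $\varphi_j\le\varphi_i+(2h)^{d/2}\pi mh$ for $j\in S_i$. Lemma \ref{rule} and the triangle inequality give the second bound.
\end{proof}

\begin{theorem}\label{lin}
In every ordering, $(1-\gamma)\tilde\delta\le C\omega h^2m^{2/d}$. In the lexicographic ordering, $\tilde\delta\le C\omega h^2m^{2/d}$.
\end{theorem}

\begin{proof}
Since $\tilde\delta\le\omega$, we may assume that $h^2t_m$ is smaller than a suitable constant depending on $d$. By Lemma \ref{basic}(iii) it suffices to find a nonzero $z\ge0$ such that
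\begin{equation}\label{sub}
\tilde Az\le Ch^2t_m\tilde Dz,\qquad \tilde Az\le Ch^2t_m\tilde Uz,
\end{equation}
where the second inequality is required only in the lexicographic ordering.

Put $\zeta(j)=\prod_k\sin^2(\pi hj_k)$, $s=\sin^2\pi h$ and $\beta=3^{-d}/5$. A direct calculation and the inequality between the arithmetic and geometric means give, on $\Omega$,
\[
\mathcal B\zeta-\zeta=s\zeta\Big(\frac1d\sum_{k=1}^d\sin^{-2}(\pi hj_k)-2\Big)\ge s\zeta(\zeta^{-1/d}-2).
\]
Thus $\mathcal B\zeta-\zeta\ge-2s$ on $\Omega$, and $\mathcal B\zeta-\zeta\ge s\beta$ where $\beta\le\zeta\le5\beta$.

Let $z=\max\{\zeta-2\beta,0\}$. This function is not identically zero on $\Omega$, and it vanishes at the neighbours of $\Omega$ outside $\Omega$. Fix $i\in\Omega$ and take $T$ from Lemma \ref{rule}. If $\zeta(i)\le2\beta$, then $z_i=0$ and $(\tilde Az)_i\le0$. Otherwise (\ref{law}) and optional stopping give
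\begin{equation}\label{dynkin}
\frac{(\tilde Az)_i}{\tilde a_{i,i}}=z_i-\E_iz(X_T)\le\zeta(i)-\E_i\zeta(X_T)
=-\E_i\sum_{t<T}(\mathcal B\zeta-\zeta)(X_t).
\end{equation}
Let $F$ be the event that $|\zeta(X_t)-\zeta(i)|>\beta$ for some $t\le T$. The function $\zeta$ has Lipschitz constant at most $\pi h\sqrt d$, so (\ref{disp}) gives $\Prob_i(F)\le Ch^2\E_iT$.

Suppose that $2\beta<\zeta(i)\le4\beta$. Until $F$ occurs we have $\beta\le\zeta(X_t)\le5\beta$. The expected number of steps taken afterwards is at most $t_m\Prob_i(F)$. So the right side of (\ref{dynkin}) is at most $-s(\beta-Ch^2t_m)\E_iT\le0$.

It remains to treat $\zeta(i)>4\beta$. Then $z_i>2\beta$, and (\ref{dynkin}) gives
\begin{equation}\label{loss}
(\tilde Az)_i/\tilde a_{i,i}\le2s\,\E_iT\le2st_m.
\end{equation}
This proves the first inequality in (\ref{sub}). Outside $F$ we have $z(X_T)>\beta$, and in particular $X_T\in\Omega$. In the lexicographic ordering, $X_T$ comes after $i$ whenever $Y_T>0$. Lemma \ref{up} now gives
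\[
(\tilde Uz)_i/\tilde a_{i,i}\ge\beta\,[\Prob_i(Y_T>0)-\Prob_i(F)]\ge c\,\E_iT/t_m.
\]
Together with (\ref{loss}), this proves the second inequality.
\end{proof}

\subsection{Local inverse preconditioners}

We now construct preconditioners that attain these bounds. For each $i\in\Omega$ choose a finite set $S_i\subset\Z^d$ containing $i$, and write $\tau_i=\tau_{S_i}$. Let $G_i$ be row $i$ of the inverse of the principal submatrix of $A$ on $S_i\cap\Omega$, extended by zero. Define
\begin{equation}\label{local}
p_{i,j}=G_i(j)/G_i(i).
\end{equation}
Up to row scaling, this is the diagonal block approximate inverse of Benson and Frederickson \cite{BF82}.

The number $G_i(j)$ is the expected number of visits to $j$ before the walk from $i$ leaves $S_i\cap\Omega$. Hence, for $j\in\Omega\setminus\{i\}$,
\begin{equation}\label{dom}
0\le-\tilde a_{i,j}/\tilde a_{i,i}=\Prob_i(X_{\tau_{S_i\cap\Omega}}=j)\le\Prob_i(X_{\tau_i}=j).
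\end{equation}
So $P$ is admissible, and it is $m$-sparse if $\#S_i\le m$ for all $i$.

Choose also a colouring $\chi:\Z^d\to\{0,\ldots,\kappa-1\}$. Order the points by increasing colour, and lexicographically within each colour. For $j\ne i$ put
\[
J(i,j)=1_{\{j\text{ comes after }i\}}+\frac{\chi(i)-\chi(j)}{\kappa}\in[0,1],
\]
and write $J_i=J(i,X_{\tau_i})$. For every integer $a\ge1$,
\begin{equation}\label{cost}
J(i,j)\le a/\kappa\quad\text{if }\chi(j)\equiv\chi(i)-a\pmod\kappa.
\end{equation}
In the probabilistic interpretation of the Gauss-Seidel method (see \cite{GV90}), only a jump to a later point uses up a sweep. The function $J$ spreads this cost over the colours. We want rules that run for a long time at a small cost.

\begin{lemma}\label{tool}
Let $P$ be given by (\ref{local}), and let $\nu>0$ and $r\ge1$. Suppose that, for every $i\in\Omega$, the points of $S_i$ and their neighbours lie within distance $r$ of $i$, and
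\[
\E_i\tau_i\ge\nu(1-\gamma+\gamma\E_iJ_i).
\]
\begin{itemize}
\item[(i)] Then $\tilde\delta\ge c\,\omega\min\{1,\nu h^2,\nu/r^2\}$.
\item[(ii)] If $\nu$ and $r$ do not depend on $N$, then $\liminf_{N\to\infty}\tilde\delta/(\omega\pi^2h^2)\ge\nu/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $\eta>0$, that $w$ is positive within distance $r$ of $\Omega$, and that for all $i\in\Omega$
\begin{equation}\label{w}
w(i)-\E_iw(X_{\tau_i})\ge\eta\big[(1-\gamma)w(i)+\gamma\E_i\big(J_iw(X_{\tau_i})\big)\big].
\end{equation}
Take $\lambda=1/(1+\eta)$ in (\ref{theta}). Since $\theta\ge\lambda$, we have $1-\lambda/\theta\le(1-\gamma)\eta$ and $\theta^{-1}\le1+\gamma\eta$. The latter implies $\theta^{-J_i}\le1+\gamma\eta J_i$. For $z_i=\theta^{\chi(i)/\kappa}w(i)$, the inequalities (\ref{dom}) and (\ref{w}) give
\[
\frac{(Hz)_i}{\tilde a_{i,i}\theta^{1+\chi(i)/\kappa}}\ge\frac\lambda\theta\,w(i)-\E_i\big(\theta^{-J_i}w(X_{\tau_i})\big)\ge0.
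\]
By Lemma \ref{basic}(ii), $\tilde\delta\ge\omega\eta/(1+\eta)$.

For (i), take $w(j)=M-|j|^2$ with $M=2d(N+r)^2$. The left side of (\ref{w}) equals $\E_i\tau_i$, so (\ref{w}) holds with $\eta=\nu/M$.

For (ii), fix $0<a<1$ and take $w(j)=\prod_k\cos\big(a\pi(hj_k-\frac12)\big)$. For large $N$ this function is bounded away from zero within distance $r$ of $\Omega$. Hence $w(j)=(1+O(h))w(i)$, uniformly for $i\in\Omega$ and $|j-i|\le r$. Since $\mathcal Bw=\cos(a\pi h)w$, the left side of (\ref{w}) equals $(1-\cos a\pi h)\,\E_i\sum_{t<\tau_i}w(X_t)$. Thus (\ref{w}) holds with $\eta=(1-O(h))\nu(1-\cos a\pi h)$. Let $N\to\infty$ and then $a\to1$.
\end{proof}

The next construction uses nested colours, in the manner of van der Corput's digit reversal. The walk first tries to stop on one colour slightly below its starting colour. If it travels too far, it accepts larger and larger sets of colours. This keeps $S_i$ small and raises the mean cost only by a constant factor.

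\begin{lemma}\label{colour}
Let $\ell=2^k$ with $k\ge2$, and let $\kappa=\ell^d$. There are a colouring with $\kappa$ colours and sets $S_i\ni i$, each lying within distance $C\sqrt{\psi(\ell)}$ of $i$, such that
\[
\E_i\tau_i\ge c\,\psi(\ell),\qquad \E_iJ_i\le C/\kappa.
\]
\end{lemma}

\begin{proof}
The cosets of $\Z^d,2\Z^d,\ldots,\ell\Z^d$ form a $2^d$-ary tree under inclusion. Number its leaves from left to right by $0,\ldots,\kappa-1$, and use these numbers as colours. Each coset of $2^{-s}\ell\Z^d$ then consists of a block of $2^{ds}$ consecutive colours.

Fix $i$. For $1\le s\le k$, the colours $\chi(i)-1,\ldots,\chi(i)-2^{ds+1}$ modulo $\kappa$ include a complete block of this kind. By (\ref{cost}), there is a coset $\Lambda_s$ of $2^{-s}\ell\Z^d$ with
\begin{equation}\label{block}
J(i,j)\le2^{ds+1}/\kappa,\qquad j\in\Lambda_s\setminus\{i\}.
\end{equation}
In particular $\Lambda_k=\Z^d$. The first coordinates of the points of $\Lambda_1$ fill two residue classes modulo $\ell$ that differ by $\ell/2$. We can therefore choose a coset $\Lambda_0\subset\Lambda_1$ of $\ell\Z^d$ with ${\rm dist}(i,\Lambda_0)\ge\ell/4$.

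With the constants of Lemma \ref{walk}(iii), put $\varepsilon=\min\{2^{-d-1},c_0/(2C_0)\}$ and $R_0=0$. For $0\le s<k$ put
\[
r_s=\big(C_0\psi(2^{-s}\ell)/\varepsilon\big)^{1/2},\qquad R_{s+1}=R_s+2r_s+1.
\]
Let $R_{k+1}=\infty$, and define
\[
W_s=\{j:R_s\le|j-i|<R_{s+1}\}\quad(0\le s\le k),\qquad
S_i=\bigcup_{s<k}(W_s\setminus\Lambda_s).
\]
Then $i\in S_i$. Since $\psi(2^{-s}\ell)\le4^{-s}\psi(\ell)$, we have $R_k\le C\sqrt{\psi(\ell)}$.

Let $s<k$. When the walk first reaches distance at least $R_s+r_s$ from $i$, all points at distance less than $r_s$ from its position belong to $W_s$. To reach distance $R_{s+1}$ by time $\tau_i$, it must then move a distance $r_s$ no later than it hits $\Lambda_s$. By (\ref{disp}) and Lemma \ref{walk}(iii), this has conditional probability at most $\varepsilon$. Induction gives
\[
\Prob_i\Big(\max_{t\le\tau_i}|X_t-i|\ge R_s\Big)\le\varepsilon^s,\qquad0\le s\le k.
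\]
If $X_{\tau_i}\in W_s$, then $X_{\tau_i}\in\Lambda_s$. Hence, by (\ref{block}) and $\Lambda_0\subset\Lambda_1$,
\[
\kappa\,\E_iJ_i\le2^{d+1}+\sum_{s\ge1}2^{ds+1}\varepsilon^s\le2^{d+1}+2.
\]

Finally, let $\tau'=T_{\Lambda_0}\wedge\min\{t:|X_t-i|\ge r_0\}$. Then $\tau'\le\tau_i$, and $\Prob_i(\tau'<T_{\Lambda_0})\le\varepsilon$ by (\ref{disp}). The strong Markov property gives
\[
c_0\psi(\ell)\le\E_iT_{\Lambda_0}\le\E_i\tau'+\varepsilon C_0\psi(\ell).
\]
Therefore $\E_i\tau_i\ge c_0\psi(\ell)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
The upper bounds follow from $\tilde\delta\le\omega$, Theorems \ref{quad} and \ref{lin}, and Lemma \ref{exit}.

For the lower bound on $\Delta_{\rm lex}$, use one colour and let $S_i=i+\{-a,\ldots,a\}^d$, where $a\ge0$ is the largest integer with $(2a+1)^d\le m$. By (\ref{disp}), $\E_i\tau_i\ge(a+1)^2$. Apply Lemma \ref{tool}(i) with $\nu=(a+1)^2\asymp m^{2/d}$ and $r=\sqrt d\,(a+1)$.

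If $m$ is bounded by a constant, this also gives the lower bound on $\Delta_{\rm opt}$. The sets in Lemma \ref{colour} have at most $C_1\psi(\ell)^{d/2}$ points, with $C_1$ depending only on $d$. For large $m$, take the largest $\ell=2^k$ with $C_1\psi(\ell)^{d/2}\le m$. Then $\psi(\ell)\asymp m^{2/d}$ and $\kappa=\ell^d\asymp\kappa_d(m)$. Lemma \ref{tool}(i) applies with
\[
\nu\asymp\frac{m^{2/d}}{1-\gamma+1/\kappa_d(m)},\qquad r\asymp m^{1/d}.
\]
Since $\nu/r^2\ge c$, the required bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
By Lemma \ref{plain} and Theorem \ref{A} with $P=I$, we have $\delta/(\omega\pi^2h^2)\to1$ uniformly over the orderings. By (\ref{values}), $\Gamma=\Gamma_d(m)$ in both cases. Theorems \ref{A} and \ref{quad} give
\[
\tilde\delta/\delta\le(2-\mu)K(P)\le(1+O(h))\Gamma
\]
uniformly over the orderings and preconditioners. By Lemma \ref{tool}(ii), it remains to find a colouring and sets $S_i$ with $\nu=2\Gamma$.

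In case (i), use one colour and $S_i=\{i,i+e_1\}$. Then $Q$ is the first superdiagonal of $B$, and $\E_i\tau_i=2d/(2d-1)$. The expected numbers of visits to $i$ and $i+e_1$ before $\tau_i$ are $g=4d^2/(4d^2-1)$ and $g/(2d)$. These two points have respectively $d-1$ and $d$ neighbours outside $S_i$ that come after $i$. Hence
\[
\E_iJ_i=g\Big(\frac{d-1}{2d}+\frac1{4d}\Big)=\frac d{2d+1},
\]
and we can take $\nu=2(2d+1)/(2d-1)$.

In case (ii), let $m=2a$ and $\kappa=m+1$. Put $\chi(j)\equiv-2j\pmod\kappa$ and $S_i=\{i-a+1,\ldots,i+a\}$. The walk exits at $i-a$ or $i+a+1$, and both points have colour $\chi(i)-1$ modulo $\kappa$. Thus $J_i\le1/(m+1)$, while $\E_i\tau_i=a(a+1)$. We can take $\nu=m(m+1)(m+2)/4$.
\end{proof}

In two dimensions, for example, the preconditioner of \cite{GJS91} has limiting gain $5/3$. No other choice of positions, weights and ordering gives a larger limit, as long as $P$ is admissible and $Q$ has at most one nonzero entry per row. This covers the admissible members of the classes $Q_6$, $Q_8$, $Q_{15}$, $Q_{17}$, $Q_{18}$, $Q_{26}$ and $Q_{27}$ of \cite{So20}, among others.

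\section{Conclusions}\label{se4}

For Stieltjes matrices, admissible preconditioners and parameters in (\ref{range}), the comparison theorem (\ref{song}) now has the two-sided form
\[
\delta\le\tilde\delta\le(2-\mu)K(P)\,\delta.
\]
The upper bound is asymptotically sharp, and it needs the symmetry of $A$.

For the Poisson matrix, Theorem \ref{B} gives the order of the best result that this class of preconditioners can achieve with a given number of nonzeros per row. For fixed $m$ the gap stays of order $\omega h^2$. Reordering improves the best gap by a factor that is unbounded in $m$ when $\gamma=1$ and the mesh is fine enough. For fixed $\gamma<1$ it improves it only by a bounded factor.

These results concern convergence factors and do not count arithmetic operations. They do not cover overrelaxation, or preconditioners for which $PA$ is not a Z-matrix. Outside the cases of Theorem \ref{C} and the trivial case $m=1$, we have determined the best gain only up to a constant factor.

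\end{document}
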